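# Rewiring Improves the Convergence Exponent of RRT\* among Smooth Planar Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The corrected optimality proof of RRT\* (Solovey et al., 2020) follows a chain of samples in the order in which they were drawn, and it never uses rewiring. We ask whether rewiring affects the rate of convergence at all, and show that it does. We consider planar problems with finitely many disjoint, smooth, positively curved convex obstacles, and a unique shortest path that runs along some obstacle. Without rewiring, the excess length after $n$ iterations is at least of order $n^{-1/2}$, for every connection radius. With rewiring and a radius of at least $n^{-1/7}$, it is at most $n^{-4/7+o(1)}$. No path through the same vertices achieves an order better than $n^{-2/3}$. These bounds hold with probability tending to one. Whether $4/7$ is sharp remains open.

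## I. Introduction

A sampling-based planner is stopped after finitely many samples, so it matters how quickly its solution approaches the optimum. RRT\* [1] adds two steps to RRT. A new vertex first chooses its cheapest parent, and then offers itself as a parent to its neighbors. The algorithm is best known for the second step, rewiring.

Solovey et al. [2] observed that the original optimality proof overlooks the order of the samples. They repaired it by constructing a path whose vertices arrive in sequence, so that time acts as an extra dimension. Their argument relies on the choice of parent alone, and is unaffected if rewiring is deleted.

Other analyses do not isolate rewiring either. Gammell et al. [3] show that RRT\* converges sublinearly. Janson et al. [4] bound the probability that the batch planner FMT\* misses a fixed tolerance when there are no obstacles. RRG [1] and RRT$^\#$ [5] retain their edges and can use them in any order, whereas RRT\* never restores an edge that it has discarded. We know of no earlier result in which the rewiring step of RRT\* improves a convergence rate.

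*Contribution.* We prove that rewiring changes the exponent, for the smooth planar problems of Definition 1. Every time-ordered path has excess length $\Omega(n^{-1/2})$. RRT\*, run with a radius of at least $n^{-1/7}$, has excess $O(n^{-a})$ for every $a<4/7$. It is therefore polynomially more accurate than any chain of the kind constructed in [2]. Our radius is larger than the planar radius $(\log n/n)^{1/3}$ of [2], for which we claim no improvement.

Section II fixes the setting. Section III determines what chains can achieve, Section IV proves the main theorem, and Section V lists what remains open.

## II. Preliminaries

Constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, may depend on the problem and on fixed parameters, but not on $n$. Throughout, $n$ is large, and *w.h.p.* means with probability tending to one. Two points *see* each other if the segment between them is free.

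### A. Motion planning

**Definition 1.** A problem $(\mathcal F,s,t)$ is *smooth* if the following hold.

- $\mathcal F$ is $[0,1]^2$ minus finitely many disjoint compact convex obstacles in $(0,1)^2$, each with a $C^2$ boundary of positive curvature.
- The points $s,t$ are interior to $\mathcal F$, and the shortest path $\sigma^*$ between them in $\overline{\mathcal F}$ is unique.
- The path $\sigma^*$ contains a boundary arc of positive length.

The path $\sigma^*$ consists of finitely many segments and boundary arcs that meet tangentially. Its length $c^*$ is the robust optimum of [2]. The *excess* of an $s$–$t$ path is its length minus $c^*$. We write $D(x)$ for the shortest-path distance from $s$ to $x$.

Fix a thin tube $U$ around $\sigma^*$, prolonged slightly at both ends. For $x\in U$, let $\lambda(x)$ be the arclength coordinate of its projection on $\sigma^*$, and let $\rho(x)$ be its signed distance from $\sigma^*$. The inner side of each arc is an obstacle, so on $U\cap\overline{\mathcal F}$

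$$|dx|^2=(1+|\rho|/R)^2\,d\lambda^2+d\rho^2\ \ge\ d\lambda^2+d\rho^2. \tag{1}$$

Here $R$ is the radius of curvature, which is infinite on segments. A point is *over* an arc if it lies in $U\cap\overline{\mathcal F}$ and projects onto that arc.

**Lemma 1.** *For small $\varepsilon$, a path of excess at most $\varepsilon$ lies in $U$ and has $|\rho|\lesssim\sqrt\varepsilon$. Along it, $\lambda$ never falls back by more than $\varepsilon$.*

*Proof.* The path lies in $U$ by the Arzelà–Ascoli theorem and the uniqueness of $\sigma^*$. By (1), its length is at least $\sqrt{(c^*)^2+\max\rho^2}$, and also at least the total variation of $\lambda$. ∎

### B. Algorithms

We use RRT\* as stated in [2], with a fixed steering step $\eta>0$. The tree has vertex set $V$ and root $s$, and $\mathrm{cost}(v)$ is the current length of the tree path to $v$. An iteration has three steps.

1. *Extend.* Draw a uniform sample from $\mathcal F$. Move from the nearest vertex toward it by at most $\eta$, reaching a point $x$. If this segment is not free, end the iteration.
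2. *Choose a parent.* The neighbors of $x$ are the vertices within distance $\min\{r(|V|),\eta\}$ that see it. Among these and the nearest vertex, attach $x$ to the vertex $v$ minimizing $\mathrm{cost}(v)+\|v-x\|$.
3. *Rewire.* Make $x$ the parent of every neighbor $b$ with $\mathrm{cost}(x)+\|x-b\|<\mathrm{cost}(b)$.

Ties have probability zero, and by the triangle inequality the order within step 3 is immaterial. The solution cost $c_n$ is the minimum of $\mathrm{cost}(v)+\|v-t\|$ over the neighbors $v$ of $t$ after $n$ iterations.

**Remark 1.** Costs never increase, and every new edge is incident to the new vertex. If $x$ offers a saving $\gamma$ to a vertex $b$, then each descendant of $b$ saves at least $\gamma$ in that iteration. This is again the triangle inequality.

## III. Time-ordered paths

A *chain* is a free polygonal $s$–$t$ path whose interior vertices belong to $V$ and appear in their order of insertion. Without step 3, the solution is always a chain.

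### A. Review of the chain argument

The proof in [2] places balls along a reference path and assigns a time window to each. We repeat it with elongated cells. We use the probabilistic completeness of RRT [6, Theorem 1]: for fixed $\eta>0$, a ball reachable by a path of positive clearance contains a vertex w.h.p. Put

$$\delta=n^{-1/2}\log^2 n .$$

**Lemma 2.** *Let $r(m)\ge m^{-1/7}$. For a suitable $C$, w.h.p. the first $n/2$ iterations guarantee the following up to iteration $n$, whatever the later samples are.*

1. *Let $\mathcal F'$ be the set of points of $\mathcal F$ at distance at least $C\delta^2$ from the obstacles. After iteration $n/4$, every sample in $\mathcal F'$ itself becomes a vertex.*
2. *With or without rewiring, $c_n\le c^*+C\delta$.*
3. *With rewiring, from iteration $n/2$ on, every vertex has $\mathrm{cost}(v)\le D(v)+C\delta$.*

*Proof.* Suppose $V$ is $\zeta$-dense in $\mathcal F$, with $\zeta\le\eta$ small. Since curvatures are bounded, a sample at distance at least $C\zeta^2$ from the obstacles sees its nearest vertex and is inserted. W.h.p., each block of $n/(10\log n)$ iterations puts a sample in every free disc of radius $c\delta$. Each block therefore improves the density from $\zeta$ to $C\zeta^2+\delta/2$. By [6], after $n/10$ iterations $\zeta$ is w.h.p. a small constant. After $\log n$ further blocks we have $\zeta\le\delta$, which gives the first statement.

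Choose $O(\delta^{-2})$ discs of radius $\delta$, with centers of clearance $A\delta$, so that every point of $\mathcal F$ sees a whole disc within distance $O(\delta)$. Here $A$ is a large constant. Join $s$ to each center by a shortest path among the obstacles inflated by $A\delta$. This path has bounded curvature. Its length is at most $D+O(\delta)$, because pushing $\mathcal F$ off the inflated obstacles can be done by a $(1+O(\delta))$-Lipschitz map that moves points by $O(\delta)$.

Cut each path into pieces of length $\asymp\sqrt\delta$. Thicken every other piece by $\delta$ in the normal direction to form a cell, and take the disc as the last cell. For large $A$, consecutive cells see each other. A polygon through the cells exceeds the length of the path by $O(\delta^{3/2})$ per step, and by $O(\delta)$ in total.

Between iterations $n/4$ and $n/2$, give the cells consecutive windows of $\asymp n\sqrt\delta$ iterations, and give the disc a final window of $n/8$. A cell is missed in its window with probability at most $e^{-cn\delta^2}$. Hence w.h.p. every disc receives a vertex whose cost at insertion is at most $D+O(\delta)$. This gives the second statement. That vertex is offered by step 3 to the earlier vertices that see its disc from within distance $O(\delta)$, and by step 2 to the later ones. This gives the third. ∎

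### B. A barrier

**Theorem 1.** *For every smooth problem there is $c>0$ such that, for any radius, the following hold w.h.p.*

1. *Every chain has excess at least $cn^{-1/2}$.*
2. *Every free polygonal $s$–$t$ path with interior vertices in $V$ has excess at least $cn^{-2/3}$.*

The second exponent is that of random polygons in a smooth convex body [7].

*Proof.* On a boundary arc of $\sigma^*$, choose $M\asymp1/l$ disjoint subarcs of length $l$. Let $B_i$ be the set of points over the $i$th subarc with $|\rho|\le cl^2$. Take $c$ so small that no free segment crosses $B_i$ from end to end.

A path of small excess contains, in order, a subpath that crosses over each subarc. Suppose such a subpath does not stay in $B_i$. Then either $|\rho|\ge cl^2/2$ all along it, or $\rho$ varies along it by at least $cl^2/2$. In both cases (1) shows that its length is at least $l+c'l^3$. A path of excess at most $c''l^2$ therefore has vertices in at least $k=\lceil M/2\rceil$ of the sets $B_i$, in order.

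Almost surely $V$ is eventually $\eta$-dense, so only finitely many vertices differ from their samples. These lie outside all $B_i$ for small $l$. Since $|B_i|\lesssim l^3$, the probability of a suitable time-ordered sequence of samples is at most

$$2^M\binom nk(Cl^3)^k\le(C'nl^4)^k .$$

Without the ordering, the bound is $2^M(Cnl^3)^k$. Take $l$ to be a small multiple of $n^{-1/4}$ in the first case, and of $n^{-1/3}$ in the second. ∎

With Lemma 2, this shows that the exponent without rewiring is exactly $1/2$ when $r(m)\ge m^{-1/7}$.

## IV. A proof that uses rewiring

**Theorem 2.** *Let the problem be smooth, fix $\eta>0$, and let $r(m)\ge m^{-1/7}$ for all $m$. Then, for every $a<4/7$, RRT\* satisfies*

$$\lim_{n\to\infty}\Pr\big[c_n\le c^*+n^{-a}\big]=1 .$$

We first describe the idea. A path of excess $\ell^2$ typically wraps an arc with about $1/\ell$ corners, each wasting about $\ell^3$. A chain must replace these corners in sequence. Rewiring can cut any one of them and pass the saving to the end of the arc at once.

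The difficulty is that a corner whose two edges are tangent to the obstacle cannot be cut by one sample. Two are needed, and between their arrivals the solution may jump to another branch of the tree. We therefore study short rounds, and suppose that costs hardly change during a round. We show that a solution that is hard to improve contains few of the round's samples (Lemma 6). It then has a short description, so it cannot avoid the samples that have begun to cut its corners (Lemma 7). Hence it is easy to improve after all.

We may assume $a>1/2$. Put

$$\kappa=n^{-(1-7a/4)/20},\qquad \Theta=n^{-1/10}.$$

From here on, the letter $a$ denotes a vertex except when it appears in an exponent.

### A. Coordinates near an arc

Fix a boundary arc of $\sigma^*$. Parametrize the obstacle's boundary as $p(z)$, where $z$ is the turning angle in the direction of travel and the arc is $[z_0,z_1]$. Let $T(z)$ be the unit tangent, $N(z)$ the outer normal, and $S(z)$ the arclength, normalized so that $S(z)=D(p(z))$ on the arc. Define

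$$h_z(x)=\langle x-p(z),N(z)\rangle,\qquad L_z(x)=S(z)+\langle x-p(z),T(z)\rangle .$$

Differentiation gives $\partial_zL_z=-h_z$ and $\partial_z^2h_z=-R-h_z$.

For $x$ over the arc, the set $\{z:h_z(x)\ge0\}$ is an interval $I(x)=[\alpha(x),\beta(x)]$. Its ends correspond to the two tangents through $x$, and we call its length the *width* of $x$. On this interval,

$$h_z(x)\asymp(z-\alpha)(\beta-z).$$

Apart from exact tangency, two nearby points see each other exactly when their intervals intersect. The area element is the product of the two tangent lengths divided by $\sin(\beta-\alpha)$, which is Crofton's formula. It is therefore $\asymp(\beta-\alpha)\,d\alpha\,d\beta$.

The length wasted by a corner at $x$ is

$$\omega(\alpha,\beta)=L_\alpha(x)-L_\beta(x)=\int_\alpha^\beta h_z(x)\,dz
=\int_\alpha^\beta R(z)\,\frac{2\sin\frac{z-\alpha}2\,\sin\frac{\beta-z}2}{\cos\frac{\beta-\alpha}2}\,dz .$$

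The last form follows by expressing $p(\beta)-p(\alpha)=\int RT$ in the basis $T(\alpha),T(\beta)$. With $\varphi=\beta-\alpha$, it gives

$$\omega\asymp\varphi^3,\qquad \partial_\beta\omega\asymp-\partial_\alpha\omega\asymp\varphi^2,\qquad-\partial_\alpha\partial_\beta\omega\asymp\varphi. \tag{2}$$

If $[z,z']\subseteq I(q)$, then

$$\int_z^{z'}h_u(q)\,du\ \ge\ \omega(z,z')+\tfrac12(z'-z)\big(h_z(q)+h_{z'}(q)\big). \tag{3}$$

Indeed, if $x$ is the point with interval $[z,z']$, then $h_u(q)-h_u(x)$ is a sinusoid in $u$ with nonnegative end values. It is thus concave on $[z,z']$.

Extend $\mathrm{cost}$ to points on tree edges, and define the *errors*

$$E_z(q)=\mathrm{cost}(q)-L_z(q),\qquad e^-(q)=E_{\alpha(q)}(q),\qquad e^+(q)=E_{\beta(q)}(q).$$

Then $\partial_zE_z=h_z$ and $e^+-e^-=\omega(\alpha,\beta)$.

When $\beta(v)\in[z_0,z_1]$, the number $e^+(v)$ is the excess of the path that follows the tree to $v$, the tangent to $p(\beta(v))$, and then $\sigma^*$. In particular $e^+(v)\ge0$.

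Suppose that $e^+(v)\lesssim\delta$ and $\beta(v)\in[z_0+\Theta/4,\,z_1-\Theta/2]$. The *tail* of $v$ is the part of its tree path after the last crossing of $\lambda=S(z_0)$. By Lemma 1, the tail lies over the arc and its points have width $O(\delta^{1/4})=o(\Theta)$. We write $\preceq$ for the order along a tail.

Finally, define

$$\mu(z)=\min\big\{e^+(a)+\omega(\beta(a),z):\ a\in V\text{ over the arc},\ z_0\le\beta(a)\le z\big\}.$$

This is the least error with which the tangent at $z$ can be reached through one more corner. It never increases with time.

**Claim 1.** *The errors $E_z$, $e^-$ and $e^+$ are nondecreasing along a tail. If $q$ lies on a tail and $z_0+\Theta/4\le z\le\beta(q)$, then*

$$0\le\mu(z)\le\min\{E_z(q),\,e^+(q)\}.$$

*Proof.* The functions $L_z(x)$, $L_{\alpha(x)}(x)$ and $L_{\beta(x)}(x)$ have unit gradients, which gives the first statement.

Let $y\preceq q$ be the first point of the tail with $\beta(y)=z$, and let $a$ be the vertex that starts its edge. The first point of the tail does not see $y$, so $a$ lies on the tail. Thus $\alpha(y)\le\beta(a)\le z$. By (3),

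$$e^+(a)+\omega(\beta(a),z)\le E_z(y)=e^+(y).$$

The second statement now follows from the first. ∎

We record four consequences.

- A tail point $q$ with $\alpha(q)\ge z_0+\Theta/4$ has $e^-(q)\ge0$. Its width is therefore $\lesssim e^+(q)^{1/3}$.
- The function $\mu$ is nondecreasing on any subinterval of $[z_0+\Theta/4,\,z_1-\Theta/2]$ on which it is $O(\delta)$. To compare $z'<z$, use the minimizer $a$ for $z$ if $\beta(a)\le z'$, and otherwise apply Claim 1 to $a$.
- For $a\preceq q\preceq b$,
$$e^-(b)-e^+(a)\ \ge\ \int_{\beta(a)}^{\alpha(b)}h_z(q)\,dz. \tag{4}$$
- If $q\preceq b$ and $\alpha(q)\le z\le\alpha(b)$, then some point between them has $\alpha=z$. Hence
$$E_z(q)\le e^-(b). \tag{5}$$

### B. Progress in one round

Consider a state, after iteration $n/2$, in which the conclusions of Lemma 2 hold. Let $n^{-a}\le\varepsilon\lesssim\delta$. Suppose there are vertices $s',t'$ over the arc, with $t'$ of width at most $n^{-1/4}$, such that

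$$\beta(s')-z_0,\ \ z_1-\beta(t')\in[\Theta,2\Theta],\qquad e^+(s')\le\frac{\varepsilon}{32},\qquad\frac\varepsilon2<e^+(t')\le\varepsilon. \tag{6}$$

Put

$$\ell=\sqrt\varepsilon,\qquad \tau=\lceil\ell^{-5/2}\rceil,\qquad K=\ell^{-1/2}\asymp\tau\varepsilon .$$

With $C$ large, define

$$Z=[z_0+\Theta/3,\ \beta(t')+C\varepsilon^{1/3}],\qquad\Phi=e^+(t')+\int_Z\mu(z)\,dz .$$

On $Z$, the function $\mu$ is nondecreasing and $O(\varepsilon)$. Hence $0\le\Phi\lesssim\varepsilon$.

**Proposition 1.** *If at least $2\tau$ iterations remain, the expected decrease of $\Phi$ in the next $2\tau$ iterations is at least $\kappa^{15}\ell^3$.*

We call these iterations the *round*, and their samples *young*. Since $\tau\delta^2=o(1)$, w.h.p. all young samples lie in $\mathcal F'$. We condition on this event for the rest of the subsection. The young samples are then independent and uniform in $\mathcal F'$, and all become vertices.

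Let $\mu_0$ be the function $\mu$ at the start of the round, and let $\Delta$ be the decrease of $\Phi$ during the round. We may assume

$$\mathbb E\Delta\le\kappa^5\ell^3, \tag{7}$$

since otherwise the proposition holds.

At any moment, let $P$ be the current tail of $t'$. Let $G$ be the integral, over $x\in\mathcal F'$, of the amount by which $\mathrm{cost}(t')$ would fall if $x$ were the next sample. The expected saving in the next iteration is at least $G$.

All vertices and corners used below have width $O(\varepsilon^{1/3})$, so the required edges are shorter than the connection radius. The corners also have width at least $n^{-1/3}$, so they lie in $\mathcal F'$.

**Lemma 3.** *Let $a$ be a vertex, let $\varphi=z-\beta(a)>0$, and let $\theta\le c\varphi$. The box*

$$B(a,z,\theta)=\{x:\ \beta(a)-\theta<\alpha(x)<\beta(a),\ \ z<\beta(x)<z+\theta\}$$

*has area $\asymp\theta^2\varphi$. A sample $x$ in it obtains*

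$$e^+(x)\le e^+(a)+\omega(\beta(a),z)+C\theta\varphi^2 .$$

*Suppose also that $z=\alpha(b)$ for a vertex $b$ of $P$, and that the* slack

$$\gamma(a,b)=e^-(b)-e^+(a)-\omega(\beta(a),\alpha(b))$$

*is $\gtrsim\theta\varphi^2$. Then the box contributes $\gtrsim\gamma(a,b)\,\theta^2\varphi$ to $G$.*

*Proof.* The vertex $a$ lies on the tangent at $\beta(a)$. The point $x$ sees $a$, lies within $O(\theta\varphi)$ of this tangent, and is ahead of $a$ by $\gtrsim\varphi$. Thus

$$\|a-x\|\le L_{\beta(a)}(x)-L_{\beta(a)}(a)+O(\theta^2\varphi).$$

It follows that $e^+(x)\le e^+(a)+\omega(\alpha(x),\beta(x))+O(\theta^2\varphi)$, and (2) gives the first bound.

In the same way, $\|x-b\|\le L_z(b)-L_z(x)+O(\theta^2\varphi)$. Since $L_z(x)\ge L_{\beta(x)}(x)$, the sample offers $b$ a saving of at least $\gamma(a,b)-C\theta\varphi^2$. Shrink $\theta$ by a constant factor and apply Remark 1. ∎

**Definition 2.** A *scale* is a number $W=2^i\kappa\ell\lesssim\varepsilon^{1/3}$ with $i\ge0$ an integer. A point has scale $W$ if its width lies in $[W,2W)$. The pair $(z,W)$ is a *flaw* if the points with $\alpha$ or $\beta$ within $C_*W$ of $z$ contribute at least $\kappa^7W^6$ to $G$. Here $C_*$ is a large constant. A young sample $x$ of scale $W$ is *flagged* if $(\beta(x),W)$ is a flaw.

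We will use one source of flaws twice.

**Claim 2.** *Let $a^\circ$ attain $\mu_0(z)$. Let $u$ be a vertex of $P$ with $z-\alpha(u)\asymp W$ and $\mu_0(z)\le e^-(u)+O(W^3)$. Then either $z-\beta(a^\circ)\lesssim W$, or $(z',W)$ is a flaw for every $z'=z+O(W)$.*

*Proof.* Put $\varphi=z-\beta(a^\circ)$. If $\varphi/W$ is large, (2) gives

$$\gamma(a^\circ,u)\ge cW\varphi^2-O(W^3)\gtrsim W\varphi^2 .$$

Apply Lemma 3 with $\theta\asymp W$. ∎

Set

$$G_0=\kappa^{14}K\ell^6=o(\ell^5).$$

**Lemma 4.** *W.h.p., at every moment of the round at which $G<G_0$, at most $\kappa^{1/3}K$ young samples are flagged.*

*Proof.* For each scale $W$, divide the $z$-axis into intervals of length $W$. Let $k_W$ count the intervals that contain a flaw of scale $W$. A point contributes to the flaws of $O(1)$ intervals, so

$$k_W\lesssim\kappa^{-7}G/W^6. \tag{8}$$

By Chernoff's bound, w.h.p. each interval contains $\beta(x)$ for only $O(\tau W^3+\log n)$ young samples $x$ of scale $W$. Summing over $W\ge\kappa\ell$ bounds the number of flagged samples by

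$$O(\kappa^{-13}G\ell^{-6}\log n)=O(\kappa K\log n).\qquad∎$$

Next we show that a sample has almost no influence on vertices that are closer to $s$. This is a standard finite-speed-of-propagation coupling.

**Lemma 5.** *Fix a young index. Run the round twice with the same samples, except that this index receives $x$ in one run and $x'$ in the other, where $D(x')\ge D(x)$. With probability at least $1-n^{-10}$, all vertices $v$ with $D(v)<D(x)-C\tau\delta^2$ have equal costs at the end of the two runs.*

*Proof.* Let $\delta_1=C\delta$ be the bound in the third statement of Lemma 2. If $v$ descends from $u$, then $D(v)\ge D(u)-\delta_1$. Both runs have the same $|V|$, and hence the same radii.

Say that a vertex *agrees* if it has the same tree path in both runs. We maintain a level $H$ such that every vertex with $D<H$ agrees. Just after the altered iteration, we may take $H=D(x)-\delta_1$.

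Consider a later sample $y$. If $D(y)<H-\delta_1$, then its parent in each run agrees, so the two parents coincide. Each agreeing vertex is then rewired in both runs or in neither, and no disagreement is created. In any case, a new disagreement occurs only at $y$ or at a descendant of $y$ in one of the runs, and so has $D\ge D(y)-\delta_1$. Thus $H$ needs to be lowered only if $|D(y)-H|\le\delta_1$, and then by at most $2\delta_1$.

The strip $\{|D-H|\le\delta_1\}$ has area $O(\delta)$. Indeed, shortest paths reach an obstacle along one of finitely many tangents. Each level set of $D$ therefore lies in boundedly many circles and involutes of bounded length, and the coarea formula applies.

The number of times $H$ is lowered is thus dominated by $\mathrm{Bin}(2\tau,C\delta)$. Since $\tau\delta\gtrsim K$, Chernoff's bound completes the proof. ∎

Our choice of $\kappa$ ensures that $\tau\delta^2=o(\kappa\ell)$.

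**Lemma 6.** *W.h.p., at every moment of the round, $P$ has at most $\kappa^{1/3}K$ unflagged young vertices $x$ with $z_0+0.4\Theta\le\beta(x)\le\alpha(t')$.*

*Proof.* The expected number of young samples over the arc with width below $\kappa\ell$ is $O(\tau\kappa^2\ell^2)=O(\kappa^2K)$.

Now let $x$ be a young sample with $\beta(x)$ in the stated range, of scale $W$, and with $I(x)=[\alpha,\beta]$. Call $x$ *balanced* if

$$\mu_0(z)-\omega(\alpha,z)\le\mu_0(\beta)-\omega(\alpha,\beta)+C\kappa W^3\quad\text{whenever }|z-\beta|\le W/2. \tag{9}$$

Call $x$ *undercut* if, at the end of the round, there are a vertex $a$ over the arc with $|\beta(a)-\alpha|\le\kappa W$ and a point $z$ with $|z-\beta|\le W/2$ such that

$$\mu_0(z)>e^+(a)+\omega(\beta(a),z)+\kappa W^3. \tag{10}$$

*Step 1: an unflagged young vertex of $P$ is balanced or undercut.* Let $b$ be the first vertex after $x$ with $\alpha(b)\ge\beta-\kappa W$. Suppose that $\varphi=\alpha(b)-\beta>\kappa W$. Then the predecessor $q$ of $b$ has $I(q)\supseteq[\beta-\kappa W,\alpha(b)]$. By (3) and (4), $\gamma(x,b)\gtrsim\kappa W\varphi^2$. Lemma 3, with $\theta\asymp\kappa W$, gives a contribution $\gtrsim(\kappa W)^6$, which flags $x$. Hence $|\alpha(b)-\beta|\le\kappa W$.

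Symmetrically, let $a$ be the last vertex before $x$ with $\beta(a)\le\alpha+\kappa W$. The same argument for the slack $\gamma(a,x)$ gives $|\beta(a)-\alpha|\le\kappa W$. By (4) with $q=x$,

$$e^-(b)\ge e^+(a)+\omega(\alpha,\beta)-C\kappa W^3,\qquad e^-(x)\ge e^+(a)-C\kappa W^3. \tag{11}$$

Suppose $x$ is not undercut. Then

$$\mu_0(z)\le e^+(a)+\omega(\alpha,z)+C\kappa W^3\quad\text{whenever }|z-\beta|\le W/2. \tag{12}$$

Put $z^\circ=\alpha(b)-\kappa W\le\beta$, and let $a^\circ$ attain $\mu_0(z^\circ)$. By (11) and (12), Claim 2 applies with $u=x$. Therefore $\kappa W\le\alpha(b)-\beta(a^\circ)\lesssim W$. A slack $\gamma(a^\circ,b)\ge\kappa W^3$ would now flag $x$, by Lemma 3. Consequently,

$$e^-(b)\le\mu_0(z^\circ)+C\kappa W^3\le\mu_0(\beta)+C\kappa W^3 .$$

Together with (11) and (12), this gives (9).

*Step 2: few samples are balanced.* Condition (9) depends only on $x$ and the initial state. Taking $z=\beta-W/2$ gives $\mu_0(\beta)-\mu_0(\beta-W/2)\gtrsim W^3$. Since $\mu_0$ is monotone and $O(\varepsilon)$, the value $\beta$ lies in one of $O(\varepsilon/W^3)$ intervals of length $W$.

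We next use the four-point exchange familiar from optimal transport. Suppose $[\alpha,\beta]$ and $[\alpha',\beta']=[\alpha+y,\beta-y]$ are both balanced and of scale $W$. Apply (9) to each at the other's right end, and add. This gives

$$\omega(\alpha,\beta)+\omega(\alpha',\beta')-\omega(\alpha,\beta')-\omega(\alpha',\beta)\lesssim\kappa W^3 .$$

By (2), the left side is $\gtrsim y^2W$, so $|y|\lesssim\sqrt\kappa\,W$. The balanced points of one scale thus have area $O(\sqrt\kappa\,\varepsilon)$. The expected number of balanced young samples is $O(\sqrt\kappa\,K\log n)$.

*Step 3: few samples are undercut.* Fix a young index, and condition on its sample being $x$. In a second run, draw this sample uniformly from a small fixed disc around $t$. The second run has the law of the round conditioned on an event of constant probability. It therefore satisfies (7) up to a constant factor, and its law does not depend on $x$.

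A vertex $a$ as in (10) has $e^+(a)\lesssim\varepsilon$. Hence

$$D(a)\le S(\beta(a))+O(\varepsilon),\qquad D(x)\ge L_\beta(x)\ge S(\alpha)+cW .$$

Thus $D(x)-D(a)\gtrsim\kappa\ell$. By Lemma 5, except with probability $n^{-10}$, every such vertex has the same cost in the second run.

By (2) and the monotonicity of $\mu_0$, inequality (10) persists with half its margin on $[z,z+c\kappa W]$. In the second run, the integral of $\mu$ over $[\beta-W,\beta+W]$ therefore falls by $\gtrsim\kappa^2W^4$.

Apply Markov's inequality and integrate over $x$. The probability that the given sample is undercut and of scale $W$ is at most

$$C\,W^2\cdot\frac{W\kappa^5\ell^3}{\kappa^2W^4}+n^{-10}.$$

Summing over scales and indices gives an expected count of $O(\kappa^2K)$.

All three expectations are $o(\kappa^{1/3}K)$, and Markov's inequality proves the lemma. ∎

**Lemma 7.** *At any fixed moment in the second half of the round, $G\ge G_0$ w.h.p.*

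*Proof.* Suppose $G<G_0$. Outside an event of probability $o(1)$, the conclusions of Lemmas 4 and 6 hold, and $\Delta\le\kappa^4\ell^3$ by (7).

*Step 1: cutting $P$ into pieces.* Let $c_0>0$ be a small constant, and put $u_0=t'$. Let $q_i$ be the first vertex of $P$ with $\beta(q_i)>\alpha(u_i)-c_0\ell$, and let $u_{i+1}$ be its predecessor. Stop at the first $u_m$ with $\alpha(u_m)<z_0+\Theta/2$. Put

$$w_i=\alpha(u_i)-\alpha(u_{i+1}),\qquad\varphi_i=\alpha(u_i)-\beta(u_{i+1}),\qquad X_i=e^-(u_i)-e^-(u_{i+1}).$$

Then $c_0\ell\le\varphi_i\le w_i$.

We claim that $e^-(u_m)\le\varepsilon/8$. At $z=\alpha(u_m)-\ell$ we have $\mu(z)\le e^+(s')\le\varepsilon/32$. If the claim failed, the minimizer for $\mu(z)$ would have slack $\gtrsim\varepsilon$ to $u_m$. Lemma 3 with $\theta\asymp\ell$ would then give $G\gtrsim\ell^5$. Since also $e^-(t')\ge\varepsilon/2-o(\varepsilon)$, we obtain

$$\sum_iX_i\ge\varepsilon/4 .$$

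If $X_i\ge C_1w_i^3$ for a large constant $C_1$, then $\gamma(u_{i+1},u_i)\ge X_i/2$. Lemma 3 gives disjoint contributions $\gtrsim X_i\ell^3$ to $G$, so such pieces account for only $o(\varepsilon)$ of the sum.

Call a piece *long* if $w_i\ge c_0\ell/c_1^2$. The constant $c_1$ is chosen below, independently of $c_0$. For small $c_0$, the pieces that are not long and have $X_i<C_1w_i^3$ account for at most $\varepsilon/8$. Hence

$$\sum w_i^3\gtrsim\varepsilon\quad\text{over the long pieces with }X_i<C_1w_i^3. \tag{13}$$

*Step 2: attaching boxes to long pieces.* Fix a long piece, and write $\bar z=\alpha(u_i)$. If $\varphi_i\le c_1w_i$, take $(q,g)=(u_{i+1},w_i)$. Otherwise take $(q,g)=(q_i,\varphi_i)$. In both cases

$$g\asymp w_i,\qquad q\preceq u_i,\qquad I(q)\supseteq[\bar z-g,\ \bar z-c_1g].$$

Let $z$ lie in the middle third of $[\bar z-g,\bar z]$. Then $h_z(q)\gtrsim g^2$. For small $c_1$, inequalities (5), (3) and (2) give a constant $c_2>0$ with

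$$e^-(u_i)\ \ge\ E_{\bar z-c_1g}(q)\ \ge\ E_z(q)+\omega(z,\bar z)+4c_2g^3. \tag{14}$$

Round $\mathrm{cost}(u_m)$ up to a multiple of $1/n$, and let $\tilde E$ denote the errors along $P$ computed from the rounded value. Note that $1/n=o(g^3)$.

Suppose first that $\mu_0(z)>\tilde E_z(q)+c_2g^3$ throughout the middle third. By Claim 1, the piece then contributes $\gtrsim w_i^4\gtrsim\ell w_i^3$ to $\Delta$. Such pieces have $\sum w_i^3=o(\varepsilon)$.

Otherwise choose, by a fixed rule, a point $z$ at which this inequality fails. By (14),

$$e^-(u_i)\ \ge\ \mu_0(z)+\omega(z,\bar z)+2c_2g^3. \tag{15}$$

Let $a^\circ$ attain $\mu_0(z)$, and put $\varphi^\circ=z-\beta(a^\circ)$. For suitable constants $c_3$ and $C_3$, there are three cases.

- If $\varphi^\circ<c_3g$, then (15) gives $\gamma(a^\circ,u_i)\ge c_2g^3$. The piece contains a flaw of scale $\asymp w_i$.
- If $\varphi^\circ>C_3g$ and $X_i<C_1w_i^3$, then Claim 2 with $u=u_{i+1}$ again gives such a flaw.
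- If $c_3g\le\varphi^\circ\le C_3g$, attach to the piece the box $B_i=B(a^\circ,z,c_4g)$, with $c_4$ small.

By (8), the pieces with flaws have $\sum w_i^3\lesssim\kappa^{-7}G_0/\ell^3=o(\varepsilon)$. The boxes are disjoint, so (13) shows that their total area is at least $c\varepsilon$.

Every young sample $x$ drawn in $B_i$ is flagged. Indeed, Lemma 3 gives $e^+(x)\le\mu_0(z)+c_2g^3$ from the time of its insertion. By (15), $\gamma(x,u_i)\ge c_2g^3$, and Lemma 3 applies once more.

*Step 3: the boxes cannot avoid the young samples.* The boxes are determined by the initial state, the polygon $P$ from $u_m$ to $q_0$, and the rounded cost of $u_m$. By Lemmas 4 and 6, this polygon has at most $k=2\kappa^{1/3}K+1$ young vertices.

By Remark 1, each maximal run of old vertices is a path of the initial tree, and so is determined by its two ends. The boxes are therefore specified by a list of $O(k)$ vertex indices and one rounded number. There are $n^{O(k)}=e^{o(K)}$ such lists.

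Fix a list, and condition on the young samples that it names. Its boxes, if it defines any, are now fixed. At least $\tau/2$ other young samples drawn so far remain independent and uniform. If the boxes have total area at least $c\varepsilon$, they receive at least $c'K$ of these samples, except with probability $e^{-c''K}$.

By the union bound, w.h.p. this holds for all lists at once. Then at least $c'K$ young samples are flagged, contradicting Lemma 4. ∎

*Proof of Proposition 1.* All the estimates above are uniform in the initial state and in the moment considered. By Lemma 7, each of the last $\tau$ iterations lowers $\mathrm{cost}(t')$ by at least $G_0/2$ in expectation. Hence

$$\mathbb E\Delta\ge\tau G_0/2\ge\kappa^{14}\ell^3/2 .$$

Since $\Delta\ge0$, removing the conditioning on $\mathcal F'$ loses only a factor $1-o(1)$. ∎

### C. Proof of Theorem 2

We treat the arcs of positive length in order. Rewiring handles the bulk of each arc, and chains bridge the stretches between them.

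Put $\xi=n^{-0.54}$. Fix a Lipschitz function $\chi(\lambda)$ that vanishes near $s$ and $t$, and equals $\pm1$ near each contact of $\sigma^*$ with an obstacle, with the sign pointing away from the obstacle. For a large constant $A$, a *cell* is a set

$$\{x:\ \lambda(x)\in J,\ \ |\rho(x)-A\xi\chi(\lambda(x))|\le\xi\},$$

where $J$ is an interval. Cells lie in $\mathcal F'$.

On each arc, take a cell of length $\sqrt\xi$ at angle $1.5\Theta$ before the end. W.h.p. it contains a vertex at iteration $n/2$, which we call $t'$. Its width is $O(\sqrt\xi)$, and $e^+(t')\lesssim\delta$ by Lemma 2. For points in cells over an arc, $e^+$ and $\mathrm{cost}-\lambda$ differ by $O(\xi^{3/2})$.

Divide the last $n/2$ iterations into a bounded number of equal slots, one for each bridge and one for each arc.

*Bridges.* A bridge starts at $s$, or at the vertex $t'$ of the preceding arc. It ends at $t$, or in a cell at angle $1.5\Theta$ along the next arc.

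Place cells along the bridge, separated by gaps of comparable length. Use length $\sqrt\xi$ within distance $\Theta$ of its curved portions, and length $n^{-1/6}$ elsewhere. For large $A$, consecutive cells see each other and lie within the connection radius.

A short step exceeds its progress in $\lambda$ by $O(\xi^{3/2})$, and a long step by $O(\xi^2n^{1/6})$. The total loss is

$$O(\Theta\xi+\xi^2n^{1/3})=O(n^{-0.64}).$$

The expected time needed to hit the cells in order is

$$O(\Theta\xi^{-2}+n^{1/3}\xi^{-1})=o(n).$$

W.h.p. the bridge is therefore completed within its slot. If it ends on an arc, its last vertex serves as $s'$ for that arc.

*Arcs.* Suppose inductively that $e^+(s')=O(n^{-a})$. Consider a dyadic $\varepsilon\lesssim\delta$ with $\varepsilon\ge\max\{n^{-a},32e^+(s')\}$. While $e^+(t')\in(\varepsilon/2,\varepsilon]$, conditions (6) hold.

The corresponding potential is nonnegative, nonincreasing and $O(\varepsilon)$. By Proposition 1, the expected number of rounds that start in this range is $O(\kappa^{-15}\varepsilon/\ell^3)$. Their expected total length is

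$$O(\kappa^{-15}\ell^{-7/2})=O(\kappa^{-15}\varepsilon^{-7/4}).$$

The sum over $\varepsilon$ is $O(\kappa^{-15}n^{7a/4})=o(n)$. By Markov's inequality, w.h.p. $e^+(t')=O(n^{-a})$ at the end of the slot.

There are finitely many arcs, so the last bridge gives $c_n\le c^*+O(n^{-a})$ w.h.p. Applying this with a slightly larger exponent removes the constant. ∎

## V. Conclusion

For smooth planar problems and a radius of at least $n^{-1/7}$, the convergence exponent without rewiring is $1/2$. With rewiring it lies between $4/7$ and $2/3$. Rewiring thus recovers at least part of the accuracy lost to the ordering of the samples.

We have not determined the exact exponent. Our rounds are kept short so that costs stay nearly fixed within them. Longer rounds would seem to require showing that neighboring branches of the tree share the savings made closer to the root. The effect of rewiring in higher dimensions, and at the radius of [2], also remains open.
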